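# Price Cycles in a Wireless Operators Market: The Limits of the Potential Game Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korcak, Iosifidis, Alpcan and Koutsopoulos showed that wireless operators who price a congestible service against a reservation utility $U_0$ play an ordinal potential game, provided that users value spectrum logarithmically. We determine how far this result extends when the spectrum holdings are arbitrary and $U_0$ is any real number. Among $C^2$ valuations with positive derivative, it holds only for the logarithmic and the linear ones. For every other such valuation and every sufficiently small currency unit, some nearly symmetric duopoly with a suitable price cap has no pure equilibrium. We then turn to approximate equilibria on finite price menus. For every continuous, strictly increasing and sublinear valuation, we determine the best guaranteed approximation factor up to a polynomial. For valuations of constant relative curvature $\rho$, this factor is $1$ at $\rho=0$ and $\rho=1$, infinite for $0<\rho<1$, and finite but larger than $1$ for $\rho>1$.

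## I. Introduction

Imagine a town with two commercial WiFi operators and a free municipal network. Subscriptions are sold in whole dollars. While the free service is poor, the larger company charges three dollars, the smaller charges two, and neither wishes to move. Then the town improves its network and some subscribers leave. The larger company cuts its price to two dollars and the smaller answers with one. The larger returns to three, the smaller returns to two, and the round starts again. The upgrade has left the market without a pure equilibrium. Section V gives the numbers behind this story.

In the model of Korcak et al. [1], the story is impossible. There, a user who receives $r$ units of spectrum values the service at $\log r$, and the price game has an ordinal potential. On finite sets of prices, profitable revisions therefore always end at an equilibrium, whatever spectrum and reservation utility the regulator selects.

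The logarithm is motivated in [1] by monotonicity and diminishing returns. Many valuations share these properties, such as $\log(1+r)$, $\sqrt r$, and the linear-delay valuation $-1/r$. In this paper we ask which valuations keep the guarantee of [1], and which keep it approximately.

### A. Related Work and Contribution

Price competition with congestion and a reservation utility was analyzed by Acemoglu and Ozdaglar [2]. With continuous prices, pure equilibria exist for linear latencies and can fail to exist for convex ones. Harks, Schröder and Vermeulen [3] prove existence for affine latencies under price caps. De Francesco [4] studies discrete prices for identical firms with hard capacities.

The closest work on potentials [5] is that of Nocke and Schutz [6]. They construct ordinal potentials for demand systems with independence of irrelevant alternatives. They also characterize the demand systems whose multiproduct pricing games have an exact potential after a transformation of profits. We treat a different family of demands, and our necessity result excludes every ordinal potential, and even pure equilibria. Ewerhart [7] shows that a smooth ordinal potential game cannot have opposite strategic effects at an interior equilibrium. Our local cycle adapts this idea to a kink. Both strategic effects are positive, and the reservation utility reverses exactly one of them.

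Analogous questions have been studied for weighted congestion games. Harks and Klimm [8] characterize the cost functions that guarantee pure equilibria, and Christodoulou et al. [9] prove lower bounds for approximate ones. We know of no corresponding classification for the price game. Our existence proof uses the ascending iteration of Topkis [10] and an approximate form of single crossing [11]. One of our lower bounds follows the logic of Edgeworth's price cycle [12].

With $U_0$ ranging over all real numbers, our contributions are the following: **(i)** we prove that the logarithmic and linear valuations are the only smooth ones that always give an ordinal potential, **(ii)** for every other smooth valuation we construct capped duopolies without a pure equilibrium on all sufficiently fine price grids, **(iii)** among sublinear valuations we characterize those that guarantee a constant-factor equilibrium on finite menus, with polynomially related upper and lower bounds, and **(iv)** we apply these results to standard valuations.

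Section II states the model. Section III treats exact equilibria and Section IV approximate ones. Section V gives examples and consequences for regulation, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

A unit mass of users faces $I$ operators. Operator $i$ holds spectrum $W_i>0$, charges $\lambda_i$, and serves a share $x_i$. Each of its users obtains utility $V(W_i/x_i)-\lambda_i$.

*1) Valuation function:* A valuation is a continuous, strictly increasing function $V:(0,\infty)\to\mathbb R$. It is *sublinear* if $V(r)/r\to0$ as $r\to\infty$. It is *smooth* if it is $C^2$ with $V'>0$, and then its relative curvature is
$$\rho(r)=-rV''(r)/V'(r).$$
We call $c\log r+d$ *logarithmic* and $cr+d$ *linear*, where $c>0$.

Let $J$ be the range of $V$, an open interval. Put $D(p)=1/V^{-1}(p)$ on $J$, with $D=\infty$ to the left of $J$ and $D=0$ to its right. Thus $D(p)$ is the mass of users that one unit of spectrum can serve at value $p$.

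*2) Neutral operator:* Users may abstain and receive $U_0\in\mathbb R$. In [1], $U_0\ge0$. Adding one constant to both $V$ and $U_0$ changes nothing, so our convention amounts to keeping $U_0\ge0$ and leaving the additive constant of $V$ free.

As in [1], users settle at the stationary point where all used options give the same utility $u$ and no unused option gives more. If $v$ is the unique solution of the first equation below, this point is
$$\sum_i W_iD(\lambda_i+v)=1,\qquad u=\max\{v,U_0\},\qquad x_i=W_iD(\lambda_i+u).\tag{1}$$
These quantities are continuous in the nonnegative prices, the $W_i$ and $U_0$. The shares sum to at most $1$, with equality when $v\ge U_0$.

The level $v$ is nonincreasing in each price, and raising all prices by $t$ lowers it by $t$. Hence raising one price by $t$ lowers $v$ and $u$ by amounts in $[0,t]$. In particular, $x_i$ is nonincreasing in $\lambda_i$ and nondecreasing in the other prices.

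*3) Revenue:* The payoff of operator $i$ in the price game $\mathcal{G_P}$ is $R_i=\lambda_ix_i=\min\{R_i^A,R_i^B\}$, where
$$R_i^A=\lambda_iW_iD(\lambda_i+U_0),\qquad R_i^B=\lambda_iW_iD(\lambda_i+v).$$

A *finite market* gives each operator a finite nonempty menu of positive prices. A *grid market* gives all operators the menu $\delta\mathbb Z\cap(0,\lambda_{\max}]$, where $\delta$ is the currency unit and $\lambda_{\max}\ge\delta$ is a cap.

For $G\ge1$, a price vector is a *$G$-equilibrium* if no operator can obtain more than $G$ times its revenue by deviating within its menu. A *$G$-cycle* is a duopoly with prices $0<a<a'$ and $0<b<b'$ such that
$$\begin{aligned}R_1(a',b)&>G\,R_1(a,b),&\qquad R_2(a',b')&>G\,R_2(a',b),\\ R_1(a,b')&>G\,R_1(a',b'),& R_2(a,b)&>G\,R_2(a,b').\end{aligned}\tag{2}$$
With menus $\{a,a'\}$ and $\{b,b'\}$, such a duopoly has no $G$-equilibrium.

## III. Exact Equilibria of the Price Competition

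### A. Valuations with a Potential

An ordinal potential is a function $\mathcal P$ whose change under any unilateral deviation has the same sign as the change in the deviator's payoff. In a finite market, its maximizers are pure equilibria.

**Lemma III.1.** *If $V$ is logarithmic or linear, then $\mathcal{G_P}$ has an ordinal potential on $(0,\infty)^I$, for all $I$, $W_i$ and $U_0$.*

*Proof.* For $V=c\log r+d$, the quantity $c\log R_i$ equals $c\log\lambda_i-\lambda_i-u$ plus a constant. So $\mathcal P=\sum_j(c\log\lambda_j-\lambda_j)-u$ works. This is the potential of [1].

For $V=cr+d$,
$$R_i=\frac{cW_i}{1-(d-u)/\lambda_i},$$
with a positive denominator. This is strictly increasing in $(d-u)/\lambda_i$, so $\mathcal P=(d-u)/\prod_j\lambda_j$ works. ∎

### B. All Other Valuations

**Theorem III.2.** *Let $V$ be smooth and $\rho(r_0)\notin\{0,1\}$. Put*
$$\lambda^*=2r_0V'(r_0),\qquad U^*=V(r_0)-\lambda^*.$$
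*For every $\epsilon>0$ there are a cap $\lambda_{\max}>\lambda^*$ and a number $\delta_0>0$ with the following property. For every $0<\delta<\delta_0$, some grid duopoly with $|W_i-r_0/2|<\epsilon$ and $|U_0-U^*|<\epsilon$ contains a $1$-cycle and has no pure equilibrium.*

*If $0\le\rho\le2$ everywhere, any cap $\lambda_{\max}>\lambda^*$ can be prescribed.*

*Proof.* See Appendices A–C. We choose the spectrum so that each operator is almost indifferent between two adjacent prices when its rival charges the lower of its own two. We then place $U_0$ so that users leave only when both charge their higher price. The two operators tolerate different amounts of this loss, and a value of $U_0$ between their thresholds creates the cycle. ∎

**Theorem III.3.** *For a smooth valuation $V$, the following are equivalent.*

1. *$V$ is logarithmic or linear.*
2. *$\mathcal{G_P}$ has an ordinal potential on positive prices for all $I$, $W_i$ and $U_0$.*
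3. *Every finite market has a pure equilibrium.*
4. *There is no $1$-cycle.*
5. *There are arbitrarily small $\delta$ for which every grid duopoly with unit $\delta$ has a pure equilibrium.*

*Proof.* Lemma III.1 gives $1\Rightarrow2\Rightarrow3$, and 3 implies both 4 and 5. By Theorem III.2, each of 4 and 5 forces $\rho$ to take values in $\{0,1\}$. Being continuous, $\rho$ is then identically $0$ or identically $1$, which is statement 1. ∎

## IV. Approximate Equilibria

The gains along the cycle of Theorem III.2 vanish with $\delta$. One might therefore hope that the guarantee of [1] always survives approximately. To test this, define
$$\Gamma(V)=\inf\{G\ge1:\ \text{every finite market with valuation }V\text{ has a }G\text{-equilibrium}\},$$
with $\inf\emptyset=\infty$. The number of operators is unrestricted.

Two conditions on $D$, with a parameter $K\ge2$, govern $\Gamma(V)$.

- **(C1)** If $s>0$, $q\le q'$, and $q,\,q'+s\in J$, then
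$$\frac{D(q)}{D(q+s)}\le K\,\frac{D(q')}{D(q'+s)}.$$
- **(C2)** If $p\in J$, $t>0$ and $D(p+t)\le D(p)/K$, then $D(p-Kt)\ge(1+1/K)D(p)$.

Condition (C1) is approximate log-concavity. It forces $\inf J=-\infty$, as one sees by letting $q\downarrow\inf J$ with $q'$ and $s$ fixed. Condition (C2) forbids a long plateau followed by a sudden drop. Both conditions weaken as $K$ grows. Let $\kappa(V)$ be the infimum of the $K\ge2$ for which both hold.

**Theorem IV.1.** *For every sublinear valuation $V$,*
$$\tfrac12\,\kappa(V)^{1/10}\ \le\ \Gamma(V)\ \le\ 9\,\kappa(V)^4.$$
*In particular, $\Gamma(V)$ is finite if and only if (C1) and (C2) hold for some $K$. Moreover, a $G$-cycle exists whenever $1\le G<\frac12\kappa(V)^{1/10}$.*

*Proof.* Appendix D proves the upper bound, by a procedure in which prices only rise. Appendix E shows that, in the absence of $G$-cycles, both conditions hold with $K=(2G)^{10}$. ∎

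Thus, for sublinear valuations, duopolies with two prices each determine the worst case over all finite markets, up to a polynomial. Sublinearity cannot be dropped, since $V(r)=r$ has $\kappa=\infty$ and $\Gamma=1$.

## V. Market Outcome and Regulation

### A. Standard Valuations

Let $V_\rho(r)=(r^{1-\rho}-1)/(1-\rho)$, with $V_1=\log$. This valuation has constant relative curvature $\rho$.

**Corollary V.1.**

1. *If $V$ is sublinear and bounded below, then $G$-cycles exist for every $G$. This covers $\log(1+r)$ and $V_\rho$ with $0<\rho<1$.*
2. *If $V$ is smooth and $1\le\rho(r)\le\bar\rho$ everywhere, then $\Gamma(V)\le9\max\{3,\bar\rho\}^4$.*
3. *$\Gamma(V_\rho)>1$ for every $\rho>1$, and $\Gamma(V_\rho)=\Omega(\sqrt{\rho/\log\rho})$ as $\rho\to\infty$.*

The proof is in Appendix F, and Table I summarizes the outcome. Although $V_\rho$ converges to the logarithm as $\rho\uparrow1$, none of the valuations with $0<\rho<1$ has any approximate guarantee.

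**Table I. Guarantees for constant relative curvature.**

| | $\rho=0$ | $0<\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|---|
| Always an ordinal potential | yes | no | yes [1] | no |
| $\Gamma(V_\rho)$ | $1$ | $\infty$ | $1$ | in $(1,\infty)$ |

The cycles in part 1 may use $U_0<\inf V$, meaning that a subscription has a fixed advantage over abstaining. Theorem III.2 often needs no such advantage. For $V=\log(1+r)$ and $r_0=9$ it gives $U_0$ near $\log10-1.8>0$, under any cap above $1.8$.

### B. Regulating Through the Reservation Utility

Let $V(r)=4-1/r$, $W_1=5/4$ and $W_2=5/21$, with common menu $\{1,2,3\}$. Table II lists the revenues for $U_0=0.6$.

**Table II. Revenues $(R_1,R_2)$ for $U_0=0.6$.**

| | $\lambda_2=1$ | $\lambda_2=2$ | $\lambda_2=3$ |
|---|---|---|---|
| $\lambda_1=1$ | $(0.84,\ 0.16)$ | $(1,\ 0)$ | $(1,\ 0)$ |
| $\lambda_1=2$ | $(1.28,\ 0.36)$ | $(1.68,\ 0.32)$ | $(2,\ 0)$ |
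| $\lambda_1=3$ | $(1.32,\ 0.56)$ | $(1.5,\ 2/3)$ | $(1.5,\ 2/7)$ |

There is no pure equilibrium, and best responses follow the cycle
$$(3,2)\to(2,2)\to(2,1)\to(3,1)\to(3,2).$$
For $U_0=0$, the last two entries of the bottom row become $(1.92,0.72)$ and $(2.52,0.48)$, and $(3,2)$ is an equilibrium. This is the town of Section I.

## VI. Conclusions

Among smooth valuations, the potential theorem of [1] extends to the linear ones and to no others. Among sublinear valuations, an approximate version on finite menus survives exactly under (C1) and (C2). A regulator who tunes spectrum or the reservation utility therefore cannot infer stability from diminishing returns alone.

Our cycles remain improvement cycles when prices are continuous, but the nonexistence statements concern finite menus. The grid examples use finely tuned parameters, and the large-factor examples give the two operators different menus. We have not determined the optimal exponents in Theorem IV.1.

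## Appendix

### A. Critical Points of a Duopoly

In Appendices A–C we use the assumptions of Theorem III.2 and put $p_0=V(r_0)$. The *base market* has $W_1=W_2=r_0/2$ and $U_0=U^*$. It satisfies $v(\lambda^*,\lambda^*)=U^*$.

Define $m(p)=rV'(r)$ at $p=V(r)$. Then $m$ is $C^1$, $m'=1-\rho$, $D'=-D/m$ and $\lambda^*=2m(p_0)$. The function $\ell_i(x)=-V(W_i/x)$ satisfies
$$\ell_i'=m/x,\qquad x\ell_i''=(\rho-2)\ell_i',\tag{3}$$
where $m$ and $\rho$ are evaluated at the rate $W_i/x$.

Consider the shares underlying $R^B$, and suppose both are positive. They solve $x_1+x_2=1$ and $\lambda_1+\ell_1(x_1)=\lambda_2+\ell_2(x_2)=-v$. Put $L=\ell_1'(x_1)+\ell_2'(x_2)$, write $\partial_i=\partial/\partial\lambda_i$, and let $j$ be the rival of $i$. Implicit differentiation gives
$$\partial_ix_i=-\frac1L,\qquad \partial_iv=-\frac{\ell_j'}L,\qquad \partial_iR_i^B=x_i-\frac{\lambda_i}L,\tag{4}$$
$$B_i:=\partial_i\partial_jR_i^B=\frac1L+\frac{\lambda_i(\ell_i''-\ell_j'')}{L^3},\qquad A_i:=-\partial_i^2R_i^B=B_i+\frac1L.$$
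When $U_0$ rises above $v$, the revenue of $i$ initially falls at rate $C_i=\lambda_i/\ell_i'$. The thresholds that drive the construction are $\tau_i=B_i/C_i$.

A *critical point* is a price pair with $\lambda_i=Lx_i$ for both operators. At such a point, with $p_i=\lambda_i+v$, equation (3) gives
$$\tau_1-\tau_2=\frac1{L^2}\left(\frac{\ell_1'+x_1\ell_1''}{x_1}-\frac{\ell_2'+x_2\ell_2''}{x_2}\right)=\frac{(mm')(p_2)}{\lambda_2^2}-\frac{(mm')(p_1)}{\lambda_1^2}.\tag{5}$$

Every $\mathbf p=(p_1,p_2)\in J^2$ arises from a critical point. Let $\hat u<\min\{p_1,p_2\}$ be the unique solution of $\sum_i m(p_i)/(p_i-\hat u)=1$, and set
$$\hat\lambda_i(\mathbf p)=p_i-\hat u,\qquad \hat x_i=\frac{\hat\lambda_i}{\hat\lambda_1+\hat\lambda_2},\qquad W_i(\mathbf p)=\frac{\hat x_i}{D(p_i)}.$$
With this spectrum and these prices, $v=\hat u$ and $L=\sum_i m(p_i)/\hat x_i=\hat\lambda_1+\hat\lambda_2$. So $\hat\lambda(\mathbf p)$ is critical. The point $\mathbf p_0=(p_0,p_0)$ gives the base spectrum and the prices $(\lambda^*,\lambda^*)$.

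**Lemma A.1.** *The map $\hat\lambda$ is a $C^1$ diffeomorphism near $\mathbf p_0$. Every neighborhood of $\mathbf p_0$ contains a point with $\tau_1<\tau_2$.*

*Proof.* The function $\hat u$ is $C^1$ and symmetric, and $\hat\lambda_i(p,p)=2m(p)$. Hence the derivative of $\hat\lambda$ at $\mathbf p_0$ has eigenvectors $(1,-1)$ and $(1,1)$, with eigenvalues $1$ and $2m'(p_0)\ne0$. This proves the first claim.

Expression (5) changes sign when $p_1$ and $p_2$ are swapped. If the second claim fails, (5) therefore vanishes on $T^2$ for some open interval $T\ni p_0$ on which $m'\ne0$. Put $s=\sqrt{|mm'|}$ and $f=m/s$ on $T$, and let subscripts denote evaluation at $p_i$.

The vanishing of (5) says that $\hat\lambda_1/s_1=\hat\lambda_2/s_2$. Since $\sum_i m_i/\hat\lambda_i=1$, the common value is $f_1+f_2$. Consequently,
$$p_1-p_2=(s_1-s_2)(f_1+f_2)\qquad(p_1,p_2\in T).\tag{6}$$
This is the classical equation expressing exactness of the trapezoid rule [13], and we solve it directly.

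By (6), $s$ is strictly increasing and differentiable, with $s'=1/(2f)$. Summing (6) cyclically over three points shows that the three pairs $(s_i,f_i)$ are collinear. Hence $f=c_1s+c_2$ for some constants. From $m=sf$ we obtain
$$m'=\frac{2c_1s+c_2}{2(c_1s+c_2)},\qquad mm'=c_1s^2+\frac{c_2s}2.$$
But $mm'=\pm s^2$ with a fixed sign, so $c_2=0$. Then $m'=1$, which contradicts $\rho(r_0)\ne0$. ∎

### B. Equilibria of the Base Market

**Lemma A.2.** *Let $\Lambda=\lambda^*$, or let $\Lambda>\lambda^*$ and $0\le\rho\le2$ everywhere. With continuous prices in $[0,\Lambda]$, the base market has no pure equilibrium other than possibly $(\lambda^*,\lambda^*)$.*

*Proof.* At price zero an operator has share at least $1/2$, so a small positive price earns positive revenue. In an equilibrium, both prices and both shares are therefore positive. Assume $\lambda_1\le\lambda_2$, so that $x_1\ge x_2$. Write $\ell=\ell_1=\ell_2$ and note that $\ell'(1/2)=\lambda^*$.

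Suppose $v>U^*$. Then $\lambda_1<\lambda^*$, and (4) gives $\lambda_1=Lx_1$ and $\lambda_2\le Lx_2$. These force equal prices and shares. Then $L=2\lambda^*$ and $\lambda_1=\lambda^*$, a contradiction.

Hence $v\le U^*$ and $u=U^*$. If $\lambda_2\le\lambda^*$, both shares are at least $1/2$. They must then equal $1/2$, and both prices equal $\lambda^*$.

There remains the case $\lambda_2>\lambda^*$, in which $0\le\rho\le2$. Here $x=x_2<1/2$ and $\lambda_2=\lambda^*+\ell(1/2)-\ell(x)$. By (3), $\ell+x\ell'$ is nondecreasing and $\ell'$ is nonincreasing. Therefore
$$\lambda_2\ge x\ell'(x)+\lambda^*/2>x\bigl(\ell'(x)+\ell'(1-x)\bigr).$$
The left derivative of $R_2$ in $\lambda_2$ is $x-\lambda_2/\ell'(x)$ if $v<U^*$. It is $x-\lambda_2/(\ell'(x)+\ell'(1-x))$ if $v=U^*$. Both are negative, so operator 2 gains from a small price cut. ∎

### C. Proof of Theorem III.2

*Step 1: Localization.* In the base market at $(\lambda^*,\lambda^*)$ we have $2\lambda^*A_i=2$, $2\lambda^*B_i=1$, $\partial_iR_i^B=0$ and $\partial_iR_i^A=-1/2$. Choose a closed square $Q$ of positive prices centered there, and decrease $\epsilon$, so that
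$$|2\lambda^*A_i-2|<0.1,\qquad |2\lambda^*B_i-1|<0.1,\qquad \partial_iR_i^A<\min\{0,\partial_iR_i^B\}\tag{7}$$
on $Q$ whenever $W_1,W_2,U_0$ are within $\epsilon$ of their base values. Let $Q'$ be the concentric open square of half the size.

Take $\Lambda=\lambda^*$ for the first assertion of the theorem, and let $\Lambda$ be the prescribed cap for the second. Consider grid markets whose parameters tend to the base values, whose caps tend to $\Lambda$, and whose units tend to zero. By continuity, every limit of their equilibria is an equilibrium of the game in Lemma A.2.

By compactness, we may thus decrease $\epsilon$ so that all grid equilibria lie in $Q'$ whenever the parameters are within $\epsilon$ of the base values, $|\lambda_{\max}-\Lambda|<\epsilon$ and $\delta<\epsilon$. Fix $\lambda_{\max}=\lambda^*+\epsilon/2$ for the first assertion and $\lambda_{\max}=\Lambda$ for the second.

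*Step 2: The cycle.* By Lemma A.1, choose $\bar{\mathbf p}$ with $\tau_1<\tau_2$ in the neighborhood where $\hat\lambda$ is a diffeomorphism. Take it so close to $\mathbf p_0$ that $|W_i(\bar{\mathbf p})-r_0/2|<\epsilon$, $\hat\lambda(\bar{\mathbf p})\in Q'$ and $\hat\lambda_i(\bar{\mathbf p})<\lambda_{\max}$. Require also $|\hat u(\bar{\mathbf p})-U^*|<\epsilon$.

In this step $A_i,B_i,C_i$ are evaluated at that critical point. Fix $\tau\in(\tau_1,\tau_2)$, which is positive by (7). Fix $0<\eta<0.1/(2\lambda^*)$ with
$$\eta+B_1-\tau C_1<0<-\eta+B_2-\tau C_2.$$
Since $A_1A_2>B_1B_2$, there is $\mathbf z\in\mathbb R^2$ with
$$-A_1(z_1+\tfrac12)+B_1z_2=\eta,\qquad -A_2(z_2+\tfrac12)+B_2z_1=-\eta.$$

Given a small $\delta$, let $(a,b)$ be a grid point nearest to $\hat\lambda(\bar{\mathbf p})$, and put $a'=a+\delta$ and $b'=b+\delta$. Local invertibility gives $\mathbf p^\delta\to\bar{\mathbf p}$ with $\hat\lambda(\mathbf p^\delta)=(a,b)-\delta\mathbf z$. The duopoly is
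$$W_i=W_i(\mathbf p^\delta),\qquad U_0=v(a',b')+\tau\delta^2.$$
For small $\delta$, its parameters are within $\epsilon$ of the base values and the four prices are below the cap.

By (4), $v(a,b')$ and $v(a',b)$ exceed $v(a',b')$ by amounts of order $\delta$, so they exceed $U_0$. Thus $R_i=R_i^B$ at three corners, while at $(a',b')$ we have $R_i=R_i^B-\tau C_i\delta^2+o(\delta^2)$.

The second price derivatives of $R_i^B$ are jointly continuous in prices and spectrum. Expanding around the critical point $\hat\lambda(\mathbf p^\delta)$ gives, up to $o(\delta^2)$,
$$\begin{aligned}R_1(a',b)-R_1(a,b)&=\eta\delta^2,\\ R_2(a',b')-R_2(a',b)&=(-\eta+B_2-\tau C_2)\delta^2,\\ R_1(a,b')-R_1(a',b')&=-(\eta+B_1-\tau C_1)\delta^2,\\ R_2(a,b)-R_2(a,b')&=\eta\delta^2.\end{aligned}$$
All four are positive, so we have a $1$-cycle.

*Step 3: No other equilibrium.* Suppose $(a+n_1\delta,\,b+n_2\delta)$ is an equilibrium. By Step 1 it lies in $Q'$. Let $g_i(n,n')$ be $2\lambda^*/\delta^2$ times the change in $R_i^B$ when $i$ moves from index $n$ to $n+1$ and its rival stays at index $n'$.

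Step 2 gives $|g_i(0,0)|<0.1$. Integrating (7), for the indices used below,
$$g_i(n,n')=g_i(0,0)-\alpha n+\beta n',\qquad \alpha\in(1.9,2.1),\quad\beta\in(0.9,1.1),\tag{8}$$
where $\alpha$ and $\beta$ depend on the indices.

By (7), $R_i-R_i^B=\min\{0,R_i^A-R_i^B\}$ is nonincreasing in $\lambda_i$ on $Q$. Since a cut by one unit is not profitable, it follows that $g_i(n_i-1,n_j)\ge0$.

Suppose the larger index $n_i$ is at least $2$. There are three cases.

- If $n_j<n_i$, then (8) gives $g_i(n_i-1,n_j)<0.1-0.8(n_i-1)<0$.
- If $n_j=n_i\ge3$, it gives $g_i(n_i-1,n_j)<2-0.8n_i<0$.
- If $n_i=n_j=2$, then $v<U_0$ both before and after a cut by one unit. The revenue is $R_i^A$ at both points, so the cut is profitable by (7).

Hence both indices are at most $1$. Suppose now that the smaller index $n_i$ is at most $-1$. Then $v>U_0$ both before and after $i$ raises its price by one unit. By (8), $g_i(n_i,n_j)>-0.1+0.8|n_i|>0$, so the raise is profitable.

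Only the four corners of the cycle remain, and none of them is an equilibrium. ∎

### D. Existence of Approximate Equilibria

Assume (C1) and (C2) for some $K\ge2$, and put $C=K^2(3K+1)$. Recall that $\inf J=-\infty$.

**Lemma A.3.** *Let $a>0$, $a'\ge(2K+1)a$ and $\lambda_{-i}\le\lambda_{-i}'$. If $R_i(a',\lambda_{-i})>R_i(a,\lambda_{-i})$, then*
$$R_i(a,\lambda_{-i}')\le C\,R_i(a',\lambda_{-i}').$$

*Proof.* Let $x,y$ be the shares of $i$ at prices $a,a'$ against $\lambda_{-i}$, and let $x',y'$ be its shares at these prices against $\lambda'_{-i}$. Then $ax<a'y$, $0<y\le x$ and $y\le y'$. It suffices to prove
$$x'/x\le C\,y'/y.\tag{9}$$

Let $u$, $u-\Delta$ and $u'$ be the user utilities at $(a,\lambda_{-i})$, $(a',\lambda_{-i})$ and $(a,\lambda'_{-i})$, respectively. If $u=U_0$, then $x'=x$. If $x\ge1/(K+1)$, then $x'\le(K+1)x$. Either case gives (9), so assume $u>U_0$ and $x<1/(K+1)$.

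With $p=a+u\in J$, we claim that
$$D(p-\Delta)\le K(3K+1)D(p).\tag{10}$$
This is trivial for $\Delta=0$.

*Case $\Delta\ge Ka$.* The rivals serve more than $K/(K+1)$ at utility $u$ and at most $1$ at utility $u-\Delta$. So some rival $j$, with $p_j=\lambda_j+u\in J$, has $D(p_j-\Delta)<(1+1/K)D(p_j)$. Condition (C2) with $t=\Delta/K$ then gives $D(p_j+t)>D(p_j)/K$. Since $p\le p_j+t$, (C1) yields
$$\frac{D(p-\Delta)}{D(p)}\le K\,\frac{D(p_j+t-\Delta)}{D(p_j+t)}\le K(K+1).$$

*Case $0<\Delta<Ka$.* Put $n=\lfloor(a'-a)/\Delta\rfloor-1\ge1$. Then $p+n\Delta\le a'+u-\Delta$, and so
$$\frac{D(p)}{D(p+n\Delta)}\le\frac xy<\frac{a'}a<1+K(n+2)\le(3K+1)^n.$$
Over one of these $n$ consecutive intervals of length $\Delta$, the function $D$ falls by a factor of at most $3K+1$. Comparing that interval with $[p-\Delta,p]$ through (C1) proves (10).

If $u'\ge u-\Delta$, then $x'\le W_iD(p-\Delta)$, and (10) gives (9). Otherwise, apply (C1) with $q=a+u'$, $q'=a'+u'$ and $s=u-\Delta-u'$:
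$$\frac{x'}{W_iD(p-\Delta)}\le K\,\frac{W_iD(a'+u')}{y}\le K\,\frac{y'}y.$$
The last inequality holds because the utility at $(a',\lambda'_{-i})$ is at most $u'$. Together with (10), this gives (9). ∎

*Proof of the upper bound in Theorem IV.1.* First thin each menu. Keep its smallest price, and then repeatedly keep the smallest price that is at least $2K+1$ times the last one kept. Shares are nonincreasing in the operator's own price. So, against any rival prices, a discarded price earns at most $2K+1$ times as much as the nearest kept price below it.

Start every operator at its lowest price. As long as some operator's smallest best response in its thinned menu exceeds its current price, move it there. Prices only rise, so the procedure stops.

At the end, let $a'$ be the price of $i$ and let $a\le a'$ be its smallest best response in the thinned menu. If $a<a'$, then $a'$ was the smallest best response to an earlier vector of rival prices, which is no higher than the final one. There it was strictly better than $a$. By Lemma A.3, the price $a$ now earns at most $C$ times as much as $a'$.

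In the original menus, no deviation therefore gains more than the factor $(2K+1)C\le9K^4$. ∎

### E. Cycles with Large Gains

**Lemma A.4.** *If (C2) fails for $K=k^2$ with $k\ge3$, there is a $(k/2)$-cycle.*

*Proof.* Take $p$ and $t$ violating (C2). After decreasing $t$,
$$D(p+t)=D(p)/K,\qquad D(p-Kt)<(1+1/K)D(p).$$
Choose $t'\in(0,t)$ with $D(p+t')=2D(p)/K$, and put $\theta=1-2/K$. Set
$$W_1=\frac1{D(p)},\quad W_2=\frac{\theta}{D(p)},\quad b=kt,\quad b'=b+Kt,\quad a=b+t',\quad a'=b'+t,\quad U_0=p-b'.$$

The four stationary points are as follows.

- At $(a,b)$, $u=p-b$ and the shares are $2/K$ and $\theta$.
- At $(a',b)$, the demands at utility $U_0$ are $1/K$ and less than $\theta(1+1/K)$. Their sum is below $1$, so $u=U_0$ and $x_1=1/K$.
- At $(a',b')$, $u=U_0$ and the shares are $1/K$ and $\theta$.
- At $(a,b')$, $v\ge p-a>U_0$, because $W_1D(p)=1$. So $b'+v\ge p+t$, which gives $x_2\le\theta/K$ and $x_1\ge1-1/K$.

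In the order of (2), the four moves multiply the mover's revenue by at least
$$\frac{a'}{2a}>\frac{k^2+k}{2(k+1)},\qquad (k+1)\theta,\qquad \frac{k(k^2-1)}{k^2+k+1},\qquad \frac{k^2}{k+1}.$$
Each factor exceeds $k/2$ when $k\ge3$, and each new revenue is positive. ∎

**Lemma A.5.** *If $V$ is sublinear and there is no $G$-cycle, then (C1) holds with $K=(2G)^{10}$.*

*Proof.* Put $M=4G^2$. Sublinearity gives $pD(p)\to0$ as $p\to\infty$. Call $\sigma>0$ *steep* if there are $P_n\in J$ with $P_n\to\sup J$ and $D(P_n+\sigma)\le D(P_n)/M$. Every number above a steep number is steep. If $\sup J<\infty$, every $\sigma>0$ is steep.

*Step 1: Some number is steep.* Suppose not. Then $\sup J=\infty$, and for each $\sigma$ we have $D(P+\sigma)>D(P)/M$ for all large $P$. Take $W_1=1$ and $W_2=M^2$. We compute with $u=v$, and at the end choose $U_0$ below $v(a',b')$.

Since $x_1(0,0)=1/(1+M^2)$, we can fix $b>0$ with $x_1(0,b)<1/M^2$. Since $v(0,b')\ge V(1)$, we have $R_2(0,b')\to0$ as $b'\to\infty$. Fix $b'>2Gb$ with $R_2(0,b')<b/(2G)$. In particular, $x_1(0,b')>1/2$.

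Now let $a'\to\infty$. As $v(a',b')\ge V(W_2)-b'$, we have $P=a'+v(a',b')\to\infty$ and $0<R_1(a',b')\to0$. For large $a'$,
$$x_1(a',b)\ge D(P+b')>D(P)/M=x_1(a',b')/M.$$
Put $a=2GR_1(a',b')$, which tends to zero. By continuity, for large $a'$,
$$\begin{aligned}R_1(a',b)&>a/(2GM)>GR_1(a,b),&\qquad R_2(a',b')&>b'/2>GR_2(a',b),\\ R_1(a,b')&>a/2=GR_1(a',b'),& R_2(a,b)&>b/2>GR_2(a,b').\end{aligned}$$
This is a $G$-cycle, a contradiction.

*Step 2: A shifted form of (C1).* Let $\sigma$ be steep, $s>0$, $q\le q'$, and $q,\,q'+s+\sigma\in J$. Put
$$y=\frac{D(q+s)}{D(q)},\qquad z=\frac{D(q')}{D(q)},\qquad z'=\frac{D(q'+s+\sigma)}{D(q)}.$$
Assume that
$$q+s-4Gz(q'-q+\sigma)>\inf J.\tag{11}$$
We claim that $z'\le Myz$, that is,
$$\frac{D(q)}{D(q+s)}\le M\,\frac{D(q')}{D(q'+s+\sigma)}.\tag{12}$$

Suppose $z'>Myz$. Since $z'\le\min\{y,z\}$, both $y$ and $z$ are below $1/M$, and so $2Gz<1/2$. Set
$$a'=\frac{q'-q+\sigma}{1-2Gz},\qquad a=2Gza',\qquad U_0=q'-a'=q-a-\sigma,\qquad w=q+s-a.$$
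By (11), $w\in J$. With $P_n$ witnessing that $\sigma$ is steep, set
$$W_1=\frac1{D(q)},\qquad W_2=\frac{1-y}{D(w)},\qquad b'=P_n-U_0,\qquad b=\frac{b'W_2D(P_n)}{2G}.$$
As $n\to\infty$, both $b$ and $D(P_n)$ tend to zero. For large $n$ we have $0<b<b'$ and the following.

- At $(a,0)$ the utility is $w>U_0$ and the shares are $y$ and $1-y$. By continuity, $R_1(a,b)<2ya$ and $R_2(a,b)>b/2$.
- At $(a',b)$ the utility is at most $w$. So $R_1\ge a'z'>2Gya$, while $R_2\le b$.
- At $(a',b')$ the demands at utility $U_0$ are $z$ and $W_2D(P_n)$, whose sum is below $1$. So $R_1=a/(2G)$ and $R_2=2Gb$.
- At $(a,b')$ we have $v\ge q-a=U_0+\sigma$. So $R_2\le2Gb/M=b/(2G)$ and $R_1=a(1-x_2)>a/2$.

These bounds give (2), a contradiction. This proves (12).

*Step 3: Condition (11) always holds.* Suppose $\inf J$ is finite. Fix a steep $\sigma$, $s>0$ and $q'\in J$ with $q'+s+\sigma\in J$. This is possible by Step 1, since arbitrarily small numbers are steep when $\sup J<\infty$.

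Let $q\downarrow\inf J$. Then $z\to0$, so (11) eventually holds. However, the left side of (12) tends to infinity while the right side is fixed. Hence $\inf J=-\infty$.

*Step 4: Removing the shift.* Let $\sigma^*$ be the infimum of the steep numbers. If $\sigma^*=0$, letting $\sigma\to0$ in (12) gives (C1) with $K=M$.

Otherwise $J=\mathbb R$. The number $\sigma=5\sigma^*/4$ is steep and $2\sigma/3$ is not, so $D(P)/D(P+2\sigma)<M^3$ for large $P$. Applying (12) with $s=\sigma$ and large $q'$ gives $D(p)/D(p+\sigma)\le M^4$ for every $p$. Using this at $p=q'+s$ in (12) gives (C1) with $K=M^5=(2G)^{10}$. ∎

*Proof of the lower bound in Theorem IV.1.* Suppose there is no $G$-cycle, as is the case for every $G>\Gamma(V)$. Lemma A.4 with $k=3G$ shows that (C2) holds with $K=9G^2$. Together with Lemma A.5, this gives $\kappa(V)\le(2G)^{10}$. ∎

### F. Proof of Corollary V.1

*Part 1.* Here $\inf J$ is finite, so (C1) fails for every $K$. Theorem IV.1 applies with $\kappa(V)=\infty$.

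*Part 2.* Put $K=\max\{3,\bar\rho\}$ and $f(\xi)=V(e^\xi)$, so that $f''/f'=1-\rho\in[1-K,0]$. Since $f$ is increasing and concave, $\log D=-f^{-1}$ is concave on $J$. This gives (C1).

Let $h=\log(1+1/K)\le1/K$. The lower bound on $f''/f'$ gives $f'(\xi-h)\le e\,f'(\xi)$, and hence
$$f(\xi)-f(\xi-h)\le K\bigl(f(\xi+h)-f(\xi)\bigr).$$
If $p=f(\xi)$ and $D(p+t)\le D(p)/K$, then $t\ge f(\xi+h)-f(\xi)$. So $p-Kt\le f(\xi-h)$, and $D(p-Kt)\ge e^hD(p)$. This is (C2), and Appendix D gives the bound.

*Part 3.* Theorem III.2 gives a finite market without a pure equilibrium. It has no $G$-equilibrium for $G$ close enough to $1$, so $\Gamma(V_\rho)>1$.

Put $d=\rho-1$. After subtracting a constant from $V_\rho$, we have $D(p)=(-dp)^{1/d}$ for $p<0$, and $D(0)=0$. For large $d$, take $K=d/\log d-1$. Then
$$d\log(1+1/K)>\frac d{K+1}=\log d>\log(1+K),$$
so $(1+K)^{1/d}<1+1/K$. Thus (C2) fails at $p=-1$, $t=1$, and Lemma A.4 gives $\Gamma(V_\rho)\ge\sqrt K/2$. ∎
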